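# On the Optimal Regret of Linear Contextual Bandits with a Sparse Arm Difference and a Dense Baseline

Claude

*Autonomous unpublished manuscript*

We study two-armed linear contextual bandits with sub-Gaussian contexts under the eigenvalue and generalized margin conditions of Mao, Tang and Wang. The two $d$-dimensional reward vectors may be dense, but they differ in at most $s$ coordinates. The optimal policy is then sparse, and one might expect $s$ to replace $d$ in the regret. We show that this depends on what the learner knows about the contexts. For $s\ge2$, horizon $T\ge d\ge s^4$ and every margin exponent $\alpha\in(0,1]$, we determine the minimax regret up to logarithmic factors in three settings. With $\alpha=1$ and with $s$ and the margin width fixed, it has order $d^{2/5}$ if the context distribution is unknown, order $d^{1/4}$ if only its covariance is known, and is polylogarithmic if the distribution is known. The matching algorithm needs no margin parameters, but its running time is exponential in $s$.

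*Key words:* linear contextual bandits, minimax lower bound, margin condition, sparse treatment effect.

## 1. Introduction

In applications of contextual bandits such as precision medicine, many covariates predict the outcome while only a few affect which action is better. A linear model for this situation has two dense reward vectors whose difference is sparse.

We work in the linear response model of Goldenshluger and Zeevi (2013), under the assumptions of Mao, Tang and Wang (henceforth MTW). They require that contexts be diverse on the optimality region of each arm, and that the reward gap fall below $h$ with probability at most $(h/\delta)^\alpha$. They prove that the minimax regret is $\widetilde\Theta(T^{(1-\alpha)/2}d^{(1+\alpha)/2}\delta^{-\alpha})$ for $\alpha\le1$ and $T\gtrsim d/\delta^2$. Their lower bound holds even if the context distribution is known and both rewards are observed. In this sense diversity makes exploration free.

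Both conditions, like the optimal policy, involve the reward vectors only through their difference. MTW ask whether their approach extends to sparse models. We ask how far their bound improves when this difference alone is sparse. Table 1 gives the answer in the classical case $\alpha=1$.

**Table 1. Summary of results** for $\alpha=1$, $s\ge2$ and $T\ge d\ge\max\{s^4,s\delta^{-4}\}$. Logarithmic factors in $d$ and $T$ are omitted. The MTW lower bound is their theorem applied in dimension $s\ge9$.

| Work | Known about contexts | Upper bound | Lower bound |
|---|---|---|---|
| EXP4 (Auer et al. 2002) | Nothing | $\sqrt{sT}$ | N/A |
| MTW | Nothing | $d/\delta$ | $s/\delta$ |
| This paper | Nothing | $s^{3/5}d^{2/5}\delta^{-2/5}$ | $s^{3/5}d^{2/5}\delta^{-2/5}$ |
| This paper | Covariance | $s^{3/4}d^{1/4}\delta^{-1/2}$ | $s^{3/4}d^{1/4}\delta^{-1/2}$ |
| This paper | Distribution | $s/\delta$ | $s/\delta$ |

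### 1.1. Our contributions

**A polynomial price for the dense baseline.** If the context distribution is unknown and $2\le s\le\min\{T,d\}^{1/4}$, we determine the minimax regret in $T,d,s,\delta$ for all $\alpha\in(0,1]$, up to logarithms. For $T\ge d$ it grows polynomially in $d$, even when $s=2$. Uniform sampling estimates the difference at the usual sparse rate, so a reduction to estimation, as in MTW and He et al. (2022), cannot give this result. It measures a cost of exploration that persists under diversity.

**The value of knowing the contexts.** For $s\ge2$ and $T\ge d\ge s^4$, we also determine the minimax regret when the covariance or the whole distribution is given. The three settings have the same rate in the MTW model and different rates here.

**Adaptivity.** One algorithm, with an estimator suited to each setting, attains all three rates. It needs $s$ and $T$, but not $\delta$, $\alpha$ or the eigenvalue bound.

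### 1.2. Additional related works

Bastani and Bayati (2020), Lee et al. (2025) and Liu and Song (2025) assume that the reward vectors themselves are sparse, and obtain polylogarithmic dependence on $d$. Sparse differences between dense vectors appear in multitask bandits (Xu and Bastani 2025) and in two-sample testing (Gao and Wang 2022). Semiparametric bandits allow an arbitrary baseline and remove it by randomization (Greenewald et al. 2017, Krishnamurthy et al. 2018, Carranza et al. 2023).

Our lower bound draws on regression with dense nuisance parameters. Dicker (2014) obtained the rate $\sqrt d/n$ for a quadratic functional under known covariance, and our estimator in that setting follows the same principle. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that unknown covariance makes such functionals much harder to estimate. Lu (2026) proves a lower bound for a single coefficient in proportional dimension. We need to hide a direction among polynomially many coordinates, and give a direct proof by a Dobrushin-type contraction argument.

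Two further ingredients have precedents. Hao et al. (2020) use a tradeoff between costly informative samples and cheap uninformative ones. Foster et al. (2021) hide an alternative among many rare contexts.

## 2. Problem Setup

In period $t\le T$ the learner observes $x_t\in\mathbb R^d$, drawn i.i.d. from $\mathcal P_x$. It chooses $a_t\in\{+1,-1\}$ and receives
$$Y_t=\langle x_t,\gamma\rangle+\tfrac{a_t}{2}\langle x_t,\theta\rangle+\varepsilon_t .$$
The noises are i.i.d., centered and $\sigma^2$-sub-Gaussian, and $\varepsilon_t$ is independent of the past and of $(x_t,a_t)$. The reward vectors are $\beta^{\pm}=\gamma\pm\theta/2$, and we call $\gamma$ the baseline. With $\Delta(x)=\langle x,\theta\rangle$, the regret of a non-anticipating policy is
$$\mathrm{Regret}(T)=\sum_{t\le T}|\Delta(x_t)|\,\mathbb 1\{a_t\Delta(x_t)<0\}.$$

### 2.1. Main Assumptions

Assumptions A1 to A4 are those of MTW. Throughout, $\delta,\alpha\in(0,1]$ and $\phi(h)=\min\{1,(h/\delta)^\alpha\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

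**Assumption A1 (Sub-Gaussian contexts).** $\mathbb E x=0$ and $\mathbb Ee^{\langle u,x\rangle}\le e^{\nu^2\|u\|^2/2}$ for all $u$.

**Assumption A2 (Bounded coefficients).** $\|\beta^\pm\|\le b_0$.

**Assumption A3 (Eigenvalues).** $\mathbb E[xx^\top\mathbb 1\{\pm\Delta(x)>0\}]\succeq\underline\lambda I$ for both signs.

**Assumption A4 (Margin).** $\mathbb P[|\Delta(x)|<h]\le\phi(h)$ for all $h>0$.

**Assumption A5 (Sparse difference).** $\|\theta\|_0\le s$, where $1\le s\le d$.

We often use that $\phi$ is nondecreasing, that $\phi(h)/h$ is nonincreasing, and that $\phi(h)\ge\min\{1,h\}$. Constants may depend on $\nu,\sigma,b_0,\underline\lambda$ only. The notation $\widetilde O$ also hides powers of $L=\log(2dT)$.

We consider three settings. In setting U the learner is told nothing about $\mathcal P_x$. In setting C it is told $\Sigma=\mathbb E[xx^\top]$, and in setting D it is told $\mathcal P_x$. The minimax expected regrets over A1 to A5 are denoted by $\mathfrak R_{\rm U}\ge\mathfrak R_{\rm C}\ge\mathfrak R_{\rm D}$.

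With $\bar n=\min\{T,d\}$, define
$$B_0=\min\Big\{\sqrt{sT},\ s^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}\delta^{-\alpha}\Big\},\qquad B_{\rm D}=0,$$
$$B_{\rm U}=\min\Big\{\sqrt{s\bar n},\ s^{\frac{2+\alpha}{4+\alpha}}\,\bar n^{\frac2{4+\alpha}}\,\delta^{-\frac{2\alpha}{4+\alpha}}\Big\},\qquad
B_{\rm C}=\min\Big\{\sqrt{sd},\ s^{\frac{1+2\alpha}{2+2\alpha}}\,d^{\frac1{2+2\alpha}}\,\delta^{-\frac{\alpha}{1+\alpha}}\Big\}.$$
Here $B_0=\sqrt{sT}\,\phi(\sqrt{s/T})\ge1$ is the MTW rate in dimension $s$. The other two rates can be written as
$$B_{\rm U}=s/g_{\rm U}^2,\quad\text{where } g_{\rm U}^4\,\phi(g_{\rm U})=s/\bar n;\qquad B_{\rm C}=s/g_{\rm C},\quad\text{where } g_{\rm C}\,\phi(g_{\rm C})=\sqrt{s/d}.\tag{1}$$

## 3. Proposed Algorithm: Successive Elimination with Replay

As in MTW, an arm is eliminated at a context when the estimated gap exceeds a confidence radius. The remaining contexts are passed to EXP4. The algorithm also makes forced random choices, at a cost that tracks the regret bound of EXP4. Finally, it replays its own decision rules on fresh contexts, which produces i.i.d. data at the same expected regret.

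**Algorithm 1.** Set $(\widetilde\theta,\widetilde\rho)=(0,\infty)$. For $n=2,4,8,\dots$, run the following epoch, stopping when the horizon is reached.

1. Set $F=N=0$ and $(\widehat\theta,\widehat\rho)=(0,\infty)$, and restart EXP4. Let $Q(z)=\min\{\sqrt{sz},\widetilde\rho z\}$, with $Q(0)=0$.
2. *Learning stage.* In each of $n$ rounds:
   - If $F<Q(N)$, play a uniformly random arm, increase $F$ by one, and recompute $(\widehat\theta,\widehat\rho)$ from the $F$ forced samples.
   - Otherwise, if $|\langle x,\widetilde\theta\rangle|>\widetilde\rho$ or $|\langle x,\widehat\theta\rangle|>\widehat\rho$, play the sign of the first such inner product.
   - Otherwise, play and update EXP4, and increase $N$ by one.
3. *Replay stage.* Let $\pi_1,\dots,\pi_n$ be the randomized maps from contexts to arms used in the learning stage. Play their uniform mixture $\bar\pi$ for $n$ rounds, without updates.
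4. Compute a new pair $(\widetilde\theta,\widetilde\rho)$ from the replay samples.

The experts of EXP4 are the rules $\operatorname{sgn}\langle x,u\rangle$, with $u$ in a $1/T$-net $\mathcal N$ of the $s$-sparse unit vectors, so $\log|\mathcal N|=O(sL)$. Rewards are clipped to $[-L,L]$ and mapped affinely to losses in $[0,1]$. The $j$th update has learning rate $\sqrt{\log|\mathcal N|/j}$.

To define the estimates, let $\mathrm{Sp}(H,y)$ minimize $u^\top Hu-2y^\top u$ over $\|u\|_0\le s$, and let it be zero if no minimizer exists. Write $\mathbb E_n$ for the average over the $n$ samples in use, and let $M_\pm=\mathbb E[xx^\top\mathbb 1\{a=\pm1\}]$ under $\bar\pi$.

- *Forced samples.* Use $\mathrm{Sp}(\mathbb E_n[xx^\top],2\mathbb E_n[aYx])$, with no test.
- *Replay, setting U.* Let $\widehat M_\pm=\mathbb E_n[xx^\top\mathbb 1\{a=\pm1\}]$ and $\widehat\beta^\pm=\widehat M_\pm^{-1}\mathbb E_n[Yx\mathbb 1\{a=\pm1\}]$. Use $\mathrm{Sp}(I,\widehat\beta^+-\widehat\beta^-)$. The test is $\widehat M_\pm\succeq I/L$.
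- *Replay, setting D.* Do the same with $M_\pm$ in place of $\widehat M_\pm$.
- *Replay, setting C.* Let $M',M''$ be the averages of $axx^\top$ over the two halves of the sample, and let $y''$ be the average of $Yx$ over the second half. Use $\mathrm{Sp}(\widehat H,\widehat y)$ with
$$\widehat H=\Sigma-\tfrac12(M'\Sigma^{-1}M''+M''\Sigma^{-1}M'),\qquad \widehat y=2\mathbb E_n[aYx]-2M'\Sigma^{-1}y''.$$
The test is $u^\top\widehat Hu\ge\|u\|^2/L$ for all $2s$-sparse $u$.

Put $e_n=n^{-1/2}+\sqrt d/n$ for the last estimator and $e_n=n^{-1/2}$ for the others. The radius is $L^3\sqrt s\,e_n$. If it exceeds one, or if the test fails, the pair returned is $(0,\infty)$.

## 4. Main Result: Regret Upper Bound

**Theorem 1 (Regret Upper Bound).** *Under A1 to A5, in each setting $\bullet\in\{\rm U,C,D\}$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]=\widetilde O(B_0+B_\bullet).$$

For $s=d$ this is the rate of MTW. The extra terms stop growing once $T\ge d$, so for $\alpha<1$ the term $B_0$ dominates at sufficiently long horizons. For $\alpha=1$ and $T\ge d\gg s/\delta^2$, both $B_{\rm U}$ and $B_{\rm C}$ exceed $B_0$, however large $T$ is.

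In the proof we assume that $L$ exceeds a large constant. Otherwise $T$ is bounded and the claim is trivial.

### 4.1. Technical Lemmas on the Two Stages

Call a pair $(\theta',\rho)$ *valid* if $\|\theta'-\theta\|\le\rho/L$. Call $\bar\pi$ *diverse* if $M_\pm\succeq(\underline\lambda/2)I$. The next lemma is proved in Appendix A.

**Lemma 1 (Confidence radii).** *Each pair computed by the algorithm is valid except with probability $O(e^{-5L})$. Suppose that $\bar\pi$ is diverse, that $L^3\sqrt s\,e_n\le1$, and, in setting U, that $n\ge dL^2$. Then the replay test is passed except with conditional probability $O(e^{-5L})$.*

**Lemma 2 (Learning stage).** *Given a past in which $(\widetilde\theta,\widetilde\rho)$ is valid, the expected regret of a learning stage of length $n$ is*
$$\widetilde O\Big(1+\min\Big\{\sqrt{sn\phi(\widetilde\rho)},\ \ n\widetilde\rho\,\phi(\widetilde\rho),\ \ \inf_{0<g\le1}\big[s/g^2+\sqrt{sn\phi(g)}\big]\Big\}\Big).\tag{2}$$

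*Proof.* Let $\mathcal G$ be the event that, in every round, both current estimates predict $\Delta(x_t)$ to within their radii. Lemma 1 and A1 give $\mathbb P[\mathcal G^c]=O(e^{-4L})$, so $\mathcal G^c$ contributes $O(1)$ to the regret by Cauchy–Schwarz. On $\mathcal G$, elimination rounds have no regret, and EXP4 rounds have $|\Delta(x_t)|\le2\min\{\widetilde\rho,\widehat\rho\}$.

Let $\bar N$ be the expected final value of $N$. A round is declared forced before its context is seen, so it costs $O(1)$ in expectation. Since $F\le Q(N)+1$ and $Q$ is concave, the forced rounds cost $O(1+Q(\bar N))$.

The EXP4 rounds cost at most $2\widetilde\rho\bar N+O(1)$. For a second bound, take expectations in Fact 3 of Appendix C. Whether a round goes to EXP4 is determined by the past and the context. Given these, the importance-weighted losses are unbiased and have weighted second moment at most 2. The expected clipped regret against any expert is therefore at most $6L\sqrt{\bar N\log|\mathcal N|}$.

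Clipping changes this by $O(1)$. The expert $u$ nearest to $\theta/\|\theta\|$ loses at most $|\langle x_t,\theta-\|\theta\|u\rangle|$ per round, which adds $O(1)$ in total. Hence the whole stage costs $\widetilde O(1+Q(\bar N))$.

By A4, $\bar N\le n\phi(2\widetilde\rho)+n\mathbb P[\mathcal G^c]$. This gives the first two bounds in (2).

For the third, put $F_g=L^6s/g^2$. Once $F\ge F_g$ we have $\widehat\rho\le g$. An EXP4 round requires $Q(N)\le F$, so at most $1+Q^{-1}(F_g)$ such rounds occur earlier. Thus
$$\bar N\le1+Q^{-1}(F_g)+n\phi(2g)+n\mathbb P[\mathcal G^c].$$
Since $Q$ is subadditive, $Q(\bar N)\le\sqrt s+F_g+\sqrt{sn\phi(2g)}+O(1)$. □

### 4.2. Proof of Theorem 1

Let the last epoch run to completion, which can only increase the regret. There are $O(L)$ epochs, each with $n\le2T$, so it suffices to bound one epoch. The first epoch and the exceptional events of Lemma 1 cost $O(1)$.

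Let $r(\pi)$ be the expected one-round regret of a rule $\pi$. Both stages of an epoch have expected regret $n\mathbb E[r(\bar\pi)]$. So (2) applies to the whole epoch, and $\mathbb E[r(\bar\pi)]=\widetilde O(\sqrt{s/n})$.

*Failure of diversity.* For unit $u$, A1 gives $\mathbb E\langle x,u\rangle^4\le16\nu^4$. By A3 and Cauchy–Schwarz,
$$u^\top M_\pm u\ge\underline\lambda-4\nu^2\,\mathbb P_{\bar\pi}[a\Delta(x)<0]^{1/2}.$$
A rule that is not diverse therefore errs with probability at least $p_0=(\underline\lambda/8\nu^2)^2$. By A4 it has $r(\bar\pi)\ge\delta(p_0/2)^{1+1/\alpha}$. Markov's inequality and $\min\{1,z\}\le z^\alpha$ show that this happens with probability $\widetilde O(\phi(\sqrt{s/n}))$. The following epoch then costs $\widetilde O(\sqrt{sn})$, so this case contributes $\widetilde O(B_0)$.

*Setting U with $n<2dL^2$.* Use the first bound in (2) and, if $n\ge s$, the third bound with $g=(s\delta^\alpha/n)^{1/(4+\alpha)}$. Since $n=\widetilde O(\bar n)$, the epoch costs $\widetilde O(B_{\rm U})$.

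*All other cases.* We may assume that the preceding replay rule was diverse. Put $r=\sqrt s\,e_n$, with $e_n$ that of the replay estimator. By Lemma 1, either $\widetilde\rho\le2L^3r$, or $2L^3r>1$ and hence $\phi(r)\ge1/(2L^3)$. Since $\sqrt{sn}\le nr$, in both cases (2) is at most
$$\widetilde O\big(1+\min\{\sqrt{sn\phi(r)},\ nr\phi(r)\}\big).$$
If $e_n\le2n^{-1/2}$, the second entry is $O(B_0)$.

This leaves setting C with $n<d$, where $n\asymp\sqrt{sd}/r$. Up to constants, the two entries are
$$\big(s\sqrt{sd}\,\phi(r)/r\big)^{1/2}\qquad\text{and}\qquad\sqrt{sd}\,\phi(r).$$
The first is nonincreasing in $r$ and the second is nondecreasing. By (1), both equal $B_{\rm C}$ at $r=g_{\rm C}$. Their minimum is therefore at most $B_{\rm C}$. □

## 5. Main Result: Regret Lower Bound

**Theorem 2 (Regret Lower Bound).** *Let $\nu\ge2$, $b_0\ge2$, $\sigma\ge1$ and $\underline\lambda\le1/200$. Let $\delta,\alpha\in(0,1]$ and $2\le s\le\bar n$. The following bounds hold with absolute constants.*

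*(i) $\mathfrak R_{\rm D}=\Omega(B_0)$.*

*(ii) If $s^4\le d\le T$, then $\mathfrak R_{\rm C}=\Omega(B_0+B_{\rm C})$.*

*(iii) If $s^4\le\bar n$, then $\mathfrak R_{\rm U}=\Omega(B_0+B_{\rm U}/\log^3\bar n)$.*

In these ranges the bounds match Theorem 1 up to logarithms. Part (i) is essentially the MTW bound in dimension $s$, and we include its short proof for completeness. The terms $B_{\rm C}$ and $B_{\rm U}$ are new.

Part (iii) also limits the benefit of the margin. If $s^4\le T\le\min\{d,s\delta^{-4}\}$, the minimax regret in setting U is $\widetilde\Theta(\sqrt{sT})$, as it would be with no margin condition. At $\alpha=1$ and $T=d=s\delta^{-4}\ge s^4$, it is $\widetilde\Theta(s/\delta^2)$, whereas $B_0=s/\delta$.

### 5.1. Instances in Which the Baseline Conceals the Difference

The noise is $\mathcal N(0,1)$. Fix $g\le1/10$ and put $p=\phi(g)/2$ and $k=s-1$.

A context is built from a *seed* $(\zeta,w)\in\mathbb R\times\mathbb R^q$. With probability $1-p$ the seed is *ordinary* and $\zeta=2$. Otherwise it is *marginal*. We use two designs, each with a prior on vectors $v\in\mathbb R^q$ of norm $g$.

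- *Cube design.* Here $q=k$ and $w\sim\mathcal N(0,I)$ for every seed. Marginal seeds have $\zeta=0$. The vector $v$ is uniform on $\{\pm g/\sqrt k\}^k$.
- *Block design.* Here $q=Jk^2+1$. The last coordinate of $w$ is always zero, and the others form $J$ blocks, each a $k\times k$ array. An ordinary seed is standard normal on all blocks. A marginal seed has $\zeta=g$ and a uniformly random *type* $j\le J$; it is standard normal on block $j$ and zero elsewhere. Under the $j$th prior, $v$ equals $g/\sqrt k$ at one independent uniform position in each row of block $j$, and is zero elsewhere. The null vector $v_0$ equals $g$ in the last coordinate and is zero elsewhere.

Fix $K\ge0$ with $\eta:=(3/4)^K\ge g$, and fix $m\times q$ matrices $U_1,\dots,U_K$ with orthonormal columns. Set $\xi_0=w$. Independently draw a uniform sign $b$, vectors $\xi_1,\dots,\xi_K\sim\mathcal N(0,I_q)$, and vectors $G_1,\dots,G_K\sim\mathcal N(0,I_m)$. Define
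$$\psi_i=\tfrac45\xi_i-\tfrac35\xi_{i-1},\qquad z_i=U_i\psi_i+(I-U_iU_i^\top)G_i,\qquad x=(b\zeta,\ bw,\ z_1,\dots,z_K).$$
The reward parameters are
$$\theta=(1,v,0,\dots,0),\qquad\gamma=\Big(0,\ 0,\ \big(\tfrac5{8\eta}(\tfrac34)^{K-i}U_iv\big)_{i\le K}\Big).$$
In the block design, the coordinate at which $w$ always vanishes is deleted from $x$, $\theta$ and $\gamma$. We pad $x$ to dimension $d$ with independent standard normals that have zero coefficients.

**Lemma 3.** *Every such instance satisfies A1 to A5 with $\nu=b_0=2$ and $\underline\lambda=1/200$.*

Solving the recursion gives $\xi_K=\eta w+\frac54\sum_i(\frac34)^{K-i}\psi_i$. Hence $\langle x,\gamma\rangle=\langle\xi_K-\eta w,v\rangle/(2\eta)$, and the reward of action $a$ is
$$Y=\frac{\langle\xi_K,v\rangle}{2\eta}+\frac{ab\zeta}2-\mathbb 1\{a\ne b\}\langle w,v\rangle+\varepsilon.\tag{3}$$
Call a round with $a\ne b$ a *deviation*. In all other rounds, $v$ enters the reward only through the latent vector $\xi_K$. We next show that the contexts say almost nothing about the orientation of this vector.

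Draw the $U_i$ independently from the uniform distribution, independently of $v$, and consider the first $n$ rounds. Let $\mathcal X=(b_t,x_t)_{t\le n}$. Let $\Xi_i$ be the $n\times q$ matrix whose rows are the copies of $\xi_i$.

**Lemma 4 (Hidden orientation).** *There is an absolute constant $C_1$ with the following property. Suppose that $K\ge1$, $q\le n$ and $\kappa:=C_1\sqrt{n/m}\le1/4$. Then there are random matrices $\bar\Xi$ and $\Xi'$, constructed without reference to $v$ or the noise, such that*
$$\mathbb P[\bar\Xi\ne\Xi_K]\le4Ke^{-n/2},\qquad\mathbb E\|\bar\Xi-\Xi'\|_F^2\le\kappa^{2K}nq.$$
*Moreover, given $\mathcal X$, the matrices $\Xi'O$ and $\Xi'$ have the same law for every orthogonal $O$.*

Lemmas 3 and 4 are proved in Appendix B. By the last property, the law of $(\mathcal X,\Xi'v)$ is the same for all $v$ of norm $g$.

### 5.2. Proof of Theorem 2(iii)

We may assume that $\bar n$ is large, since otherwise $B_{\rm U}=O(1)$ and part (i) suffices. Below, $o(1)$ refers to $\bar n\to\infty$, uniformly in the other parameters. Put $\Lambda=\log\bar n$ and use the block design with
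$$g=g_{\rm U},\quad J=\lceil1/g\rceil,\quad K=\lfloor\log_{4/3}(1/g)\rfloor,\quad m=\lfloor\bar n/(2K)\rfloor,\quad n=\lfloor\bar n/\Lambda^2\rfloor.$$
By (1) and $s\le\bar n^{1/4}$, we have $\bar n^{-1/4}\le g\le\bar n^{-3/20}$. It follows that
$$\Lambda/2\le K\le\Lambda,\qquad q\le3\bar n^{3/4}\le n,\qquad q+Km\le d,\qquad kg^2=o(1).$$
Also $\kappa=O(\Lambda^{-1/2})$, so $\kappa^{2K}nq=o(1)$.

Suppose, for a contradiction, that some policy has expected regret at most $R=s/(g^2\Lambda^3)$ on every instance.

*Step 1: only deviations are informative.* Let $\mathbb P_v$ be the law of the $n$-round history, averaged over the $U_i$. Let $\mathbb Q_v$ be its law when the first term of (3) in round $t$ is replaced by $g\Xi'_{t1}/(2\eta)$.

To pass from $\mathbb P_v$ to $\mathbb Q_v$, first replace $\Xi_K$ by $\bar\Xi$. Then replace $\bar\Xi$ by $\Xi'$, which amounts to shifting the Gaussian noise vector by $(\Xi'-\bar\Xi)v/(2\eta)$. Finally use the invariance of $\Xi'$. Since $g\le\eta$, Lemma 4 gives
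$$\mathrm{TV}(\mathbb P_v,\mathbb Q_v)\le4Ke^{-n/2}+\kappa^K\sqrt{nq}=o(1).\tag{4}$$

*Step 2: some block is rarely explored.* Let $N_0$ count deviations at ordinary seeds, and let $N_j$ count deviations at seeds of type $j$. Under $v_0$ we have $\langle w,v_0\rangle=0$, so the regret equals $2N_0+g\sum_{j\ge1}N_j$. As $gJ\ge1$, there is a $j$ with $\mathbb E_{v_0}[N_0+N_j]\le2R$.

Fix this $j$. Put $M=\lceil s/(g^2\Lambda^2)\rceil$ and $\mathcal E=\{N_0+N_j\le M\}$. Markov's inequality and (4) give $\mathbb Q_{v_0}[\mathcal E]=1-o(1)$.

*Step 3: the alternative on this block goes undetected.* Let $u_t$ be the restriction of $\mathbb 1\{a_t\ne b_t\}w_t$ to block $j$, and let $V=\sum_tu_tu_t^\top$. On $\mathcal E$, at most $M$ of the $u_t$ are nonzero.

By Fact 2 and a union bound, except with probability $e^{-M\Lambda}$, every $M$ rows of block $j$ of $\Xi_0$ form a matrix of norm at most $3\sqrt{M\Lambda}+k$. On this event, $\mathcal E$ implies
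$$V\preceq\Gamma I,\qquad\text{where }\Gamma=18M\Lambda+2k^2\ \text{ satisfies }\ \Gamma g^2/k=o(1).$$

Modify the policy so that it stops deviating for good as soon as a deviation would violate $V\preceq\Gamma I$. Add $\Xi'$ and the policy's internal randomness to the observed variables. For $v$ supported on block $j$, the likelihood ratio of $\mathbb Q_v$ to $\mathbb Q_{v_0}$ is then
$$\ell_v=\exp\big(\langle S,v\rangle-v^\top Vv/2\big),\qquad S=-\textstyle\sum_t\varepsilon_tu_t,$$
where $\varepsilon_t$ is the noise under $\mathbb Q_{v_0}$. Its mean is one for every such $v$, of any norm.

Given all these variables, draw $S'\sim\mathcal N(0,\Gamma I-V)$ and put $\widetilde\ell_v=\exp(\langle S+S',v\rangle-\Gamma\|v\|^2/2)$. The conditional mean of $\widetilde\ell_v$ is $\ell_v$, and $\widetilde\ell_v\widetilde\ell_{v'}=\widetilde\ell_{v+v'}e^{\Gamma\langle v,v'\rangle}$.

For independent $v,v'$ from the $j$th prior, $\langle v,v'\rangle$ is $g^2/k$ times a $\mathrm{Binomial}(k,1/k)$ variable. Jensen's inequality therefore gives
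$$\mathbb E_{\mathbb Q_{v_0}}\big[(\mathbb E_v\ell_v)^2\big]\le\mathbb E_{v,v'}e^{\Gamma\langle v,v'\rangle}\le\exp\big(e^{\Gamma g^2/k}-1\big)=1+o(1).$$
So, for the modified policy, $\mathbb E_v\mathbb Q_v$ is within $o(1)$ of $\mathbb Q_{v_0}$ in total variation.

Consider the event that $\mathcal E$ holds and the modification is never triggered. It has the same probability for the original and the modified policy, and under $\mathbb Q_{v_0}$ this probability is $1-o(1)$. Using (4) again, the original policy satisfies $\mathbb E_v\mathbb P_v[\mathcal E]=1-o(1)$.

*Step 4: missing the alternative is costly.* Call a round *critical* if its seed has type $j$ and $\langle w,v\rangle\le-2g$. Failing to deviate in a critical round costs at least $g$. By (1), the number of critical rounds is binomial with mean of order
$$np/J\asymp s/(g^3\Lambda^2)\asymp M/g.$$
With probability $1-o(1)$ this number is at least half its mean, and on $\mathcal E$ at most $M$ of these rounds are deviations. The expected regret under the $j$th prior is thus $\Omega(s/(g^2\Lambda^2))$. This exceeds $R$ for large $\bar n$, a contradiction.

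Hence $\mathfrak R_{\rm U}\ge B_{\rm U}/\Lambda^3$. Together with part (i), this proves (iii). □

### 5.3. Proof of Theorem 2(i) and (ii)

Use the cube design. Let $\mathcal H$ be the $n$-round history together with the signs $b_t$. Put $\mathcal I=I(v;\mathcal H)$ and $\widehat v=\mathbb E[v\mid\mathcal H]$. The coordinates of $v$ are independent, so their mutual informations with $\mathcal H$ sum to at most $\mathcal I$. Pinsker's inequality then gives $\mathbb E\|\widehat v\|^2\le2g^2\mathcal I/k$.

Let $\mathcal S$ be the set of marginal rounds, and let $W_{\mathcal S}$ have rows $(w_t)_{t\in\mathcal S}$. A round in $\mathcal S$ has regret $\frac12(|\langle w_t,v\rangle|-a_tb_t\langle w_t,v\rangle)$. Conditioning on $\mathcal H$, and then using Cauchy–Schwarz and Fact 2, we get
$$\mathbb E\sum_{t\in\mathcal S}a_tb_t\langle w_t,v\rangle\le\mathbb E\Big[\sqrt{|\mathcal S|}\,\|W_{\mathcal S}\|\,\|\widehat v\|\Big]\le Cg\sqrt{np(np+k)\,\mathcal I/k}.$$
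So the regret $R$, averaged over the prior, satisfies
$$R\ge npg\Big(\tfrac1{\sqrt{2\pi}}-C\sqrt{\mathcal I/k+\mathcal I/(np)}\Big).\tag{5}$$

*Part (i).* Take $K=0$, so that $\mathcal P_x$ is a single known distribution and $\gamma=0$. Let $n=T$ and $g=c\sqrt{k/T}$ for a small absolute constant $c$. Comparison with the model $v=0$ gives $\mathcal I\le Tg^2/8$. Hence $\mathcal I/k\le c^2/8$, and $\mathcal I/(np)\le c/4$ because $p\ge g/2$. By (5), $R=\Omega(Tg\phi(g))=\Omega(B_0)$.

*Part (ii).* As before, we may assume that $d$ is large. Take
$$K=1,\qquad m=d-s,\qquad g=g_{\rm C},\qquad n=\lfloor c\sqrt{sd}/g\rfloor.$$
By (1), $\sqrt{s/d}\le g\le d^{-3/16}$. Hence $k\le n\le cd\le T$, and Lemma 4 applies when $c$ is small.

Since $\psi_1$ is standard normal, so is $z_1$. The independent sign $b$ cancels the covariance between $z_1$ and the other coordinates. Thus $\Sigma=\mathrm{diag}(4(1-p),1,\dots,1)$ for every $U_1$ and $v$, and knowing it reveals nothing about either.

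Replace $\Xi_1$ by $\bar\Xi$ in (3). This changes the expected regret by $O(ne^{-n/4})=o(1)$, and (5) still holds. If now $R>s/g=B_{\rm C}$, we are done, so assume $R\le s/g$.

Compare with the model whose rewards are $(\Xi'v)_t/(2\eta)+a_tb_t\zeta_t/2+\varepsilon_t$. By Lemma 4, its history has a law that does not depend on $v$. So $\mathcal I$ is at most the average Kullback–Leibler divergence to that law. Conditioning on $(\mathcal X,\bar\Xi,\Xi')$ and applying the chain rule gives
$$\mathcal I\le\mathbb E\|(\bar\Xi-\Xi')v\|^2+\mathbb E\sum_t\mathbb 1\{a_t\ne b_t\}\langle w_t,v\rangle^2.$$
Since $\mathbb E[vv^\top]=(g^2/k)I$, the first term is at most $g^2\kappa^2n\le2C_1^2c^2s$. The second term has three parts.

- Marginal rounds contribute at most $npg^2\le cs/2$.
- Ordinary rounds with $|\langle w_t,v\rangle|>g^{3/4}$ contribute $o(1)$, by the Gaussian tail bound.
- Every other ordinary deviation has regret at least one. These rounds contribute at most $g^{3/2}R=o(s)$.

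Thus $\mathcal I/k=O(c)+o(1)$. Also $\mathcal I/(np)=o(1)$, because $np\asymp cs/g^2$. For small $c$, (5) gives $R=\Omega(npg)=\Omega(B_{\rm C})$. Together with part (i), this proves (ii). □

## 6. Conclusion

Sparsity of the arm difference lets $s$ replace $d$ in the MTW bound when the context distribution is known. Otherwise a dense baseline adds an exploration cost, even though the model is well specified and the contexts are diverse. We determined this cost up to logarithms in the ranges stated in Theorem 2. It remains open to find the sharp rates for $s>\bar n^{1/4}$, for setting C with $T<d$, and for algorithms whose running time is polynomial in $s$.

## Appendix A: Proof of Lemma 1

Suppose that $H$ is symmetric and $u^\top Hu\ge\lambda\|u\|^2$ for all $2s$-sparse $u$. For $u=\mathrm{Sp}(H,y)-\theta$, optimality gives $u^\top Hu\le2\langle y-H\theta,u\rangle$. Hence
$$\|\mathrm{Sp}(H,y)-\theta\|\le2\sqrt{2s}\,\|y-H\theta\|_\infty/\lambda.\tag{6}$$
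Only finite radii need attention, so assume $L^3\sqrt s\,e_n\le1$. Forced samples are i.i.d. because they are selected before the context is seen. Replay samples are i.i.d. given $\bar\pi$. Each bound below fails with probability $O(e^{-5L})$. Validity follows once the error is shown to be $O(L^{3/2}\sqrt s\,e_n)$.

*Forced samples.* The vector $(2aY-\langle x,\theta\rangle)x=2a(\langle x,\gamma\rangle+\varepsilon)x$ is centered. Fact 1 bounds all coordinates of its average by $O(\sqrt{L/n})$. Since $\Sigma\succeq2\underline\lambda I$, Fact 1 and a union bound over supports let us take $\lambda=\underline\lambda$ in (6).

*Setting U.* Replay actions do not depend on replay noise. Given the contexts and actions, and when the test is passed, each coordinate of $\widehat\beta^\pm-\beta^\pm$ is therefore $(\sigma^2L/n)$-sub-Gaussian. So the error is $O(L\sqrt{s/n})$. If $\bar\pi$ is diverse and $n\ge dL^2$, the test is passed by Fact 1.

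*Setting D.* A diverse rule always passes the test. When the test is passed, $\widehat\beta^\pm$ is unbiased, and Fact 1 bounds its coordinate errors by $O(L\sqrt{L/n})$.

*Setting C.* Put $M=M_+-M_-$ and $H=\Sigma-M\Sigma^{-1}M$. We have $\mathbb E[Yx]=\Sigma\gamma+M\theta/2$ and $\mathbb E[aYx]=M\gamma+\Sigma\theta/2$. Therefore
$$2\mathbb E[aYx]-2M\Sigma^{-1}\mathbb E[Yx]=H\theta.$$

Let $f'$ and $f''$ be $O(1)$-sub-Gaussian scalar functions of a sample. Let $A'$ be the average of $f'x$ over the first half, and $A''$ the average of $f''x$ over the second. For $1\le\ell\le n/2$, with probability $1-O(e^{-\ell})$,
$$\big|A'^\top\Sigma^{-1}A''-(\mathbb EA')^\top\Sigma^{-1}\mathbb EA''\big|\le C\sqrt\ell\,e_n.\tag{7}$$
To see this, note that by Fact 1 the design matrix has norm $O(\sqrt{n+d})$ and the vector of values of $f'$ has norm $O(\sqrt n)$. So $\|A'\|=O(1+\sqrt{d/n})$. Now apply Bernstein's inequality to $A'^\top\Sigma^{-1}(A''-\mathbb EA'')$ given $A'$. Apply it also to $(A'-\mathbb EA')^\top\Sigma^{-1}\mathbb EA''$, using $\|\mathbb EA''\|=O(1)$.

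Use (7) with $\ell=O(L)$ and with $f',f''$ chosen among $Y$, $a\langle x,\theta\rangle$ and the coordinates of $ax$. Together with Fact 1, this gives $\|\widehat y-\widehat H\theta\|_\infty=O(\sqrt L\,e_n)$. When the test is passed, (6) with $\lambda=1/L$ proves validity.

If $\bar\pi$ is diverse, then
$$u^\top Hu=\min_{u'}\big[(u-u')^\top M_+(u-u')+(u+u')^\top M_-(u+u')\big]\ge\underline\lambda\|u\|^2.$$
Use (7) with $f'=f''=a\langle x,u\rangle$ and $\ell=O(sL)$, for $u$ in a $1/4$-net of the unit sphere of each support of size at most $2s$. This gives $|u^\top(\widehat H-H)u|=O(\sqrt{sL}\,e_n)=O(L^{-5/2})$ for all $2s$-sparse unit vectors. So the test is passed. □

## Appendix B: Proofs Omitted in Section 5

**Proof of Lemma 3.** The linear map $(\xi_0,\dots,\xi_K)\mapsto(\xi_0,\psi_1,\dots,\psi_K)$ is a diagonal map with entries in $[4/5,1]$, minus $3/5$ times a shift. Its singular values therefore lie in $[1/5,8/5]$.

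Given $b$ and the kind and type of the seed, the coordinates of $x$ after the first are thus centered Gaussian with covariance at most $(8/5)^2I$. For an ordinary seed this covariance is at least $I/25$. The first coordinate is $b\zeta$ with $|\zeta|\le2$, which proves A1.

Next, $\|\gamma\|^2\le\frac{25}{64}\cdot\frac{16}{7}\cdot g^2/\eta^2\le1$ and $\|\theta\|\le2$, which gives A2. A5 holds because $\|\theta\|_0\le k+1$.

For A3, condition on an ordinary seed and on either value of $b$, an event of probability at least $1/4$. For unit $u$, the variable $\langle x,u\rangle$ has conditional second moment at least $1/25$ and fourth moment at most $48$. The sign of $\Delta(x)=b(2+\langle w,v\rangle)$ equals $b$ except with probability at most $e^{-200}$. By Cauchy–Schwarz, A3 holds with $\underline\lambda=\frac14\cdot\frac1{50}$.

For A4 it suffices to consider $h\le1$. Given an ordinary seed, $\mathbb P[|\Delta(x)|<h]\le h/2\le\phi(h)/2$, because the $\mathcal N(2,g^2)$ density is below $1/4$ on $[-1,1]$. Given a marginal seed and its type, $|\Delta(x)|$ is either the constant $g$ or the absolute value of a normal variable of variance $g^2$. So marginal seeds contribute at most $p\min\{1,h/g\}\le\phi(h)/2$. □

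**Proof of Lemma 4.** Let $\Psi_i$ and $Z_i$ be the matrices whose rows are the copies of $\psi_i$ and $z_i$. Put $S_i=Z_iZ_i^\top$.

*The likelihood.* Suppose for a moment that $\Psi_i$ has independent standard normal entries. Then so does $Z_i$, it is independent of $U_i$, and $\Psi_i=Z_iU_i$. Given $Z_i$, the matrix $S_i^{-1/2}\Psi_i$ is distributed as an $n\times q$ corner of a Haar orthogonal $m\times m$ matrix.

By Fact 4 and Bayes' rule, the density of $Z_i$ given $\Psi_i=\Psi$ is a function of $Z_i$ alone times $e^{-V_i(\Psi)}$, where
$$V_i(\Psi)=-\tfrac{m'}2\log\det(I-\Psi^\top S_i^{-1}\Psi)-\tfrac12\|\Psi\|_F^2,\qquad m'=m-n-q-1,$$
and $V_i=\infty$ unless $\Psi^\top S_i^{-1}\Psi\prec I$. This conditional density does not depend on the law of $\Psi_i$. Note that $V_i(\Psi O)=V_i(\Psi)$ for orthogonal $O$.

*The good event.* Let $\mathcal K$ be the convex set of $n\times q$ matrices of norm at most $3\sqrt n$. Let $\mathcal A$ be the event that $\Xi_0,\dots,\Xi_K\in\mathcal K$ and that $\|S_i/m-I\|\le C\sqrt{n/m}$ for all $i$. The matrix $S_i$ is $\Psi_i\Psi_i^\top$ plus a standard Wishart matrix with $m-q$ degrees of freedom. So Fact 2 gives $\mathbb P[\mathcal A^c]\le(3K+1)e^{-n/2}$ for a suitable absolute $C$.

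*The interactions are weak.* Put $P=S_i^{-1}$ and $D=(I-\Psi^\top P\Psi)^{-1}$. For a direction $E$, put $B=E^\top P\Psi+\Psi^\top PE$. Then
$$\nabla^2V_i(\Psi)[E,E]=m'\operatorname{tr}(DE^\top PE)+\tfrac{m'}2\operatorname{tr}(DBDB)-\|E\|_F^2.$$
On $\mathcal A$ and for $\|\Psi\|\le5\sqrt n$, we have
$$\|m'P-I\|=O(\sqrt{n/m}),\qquad\|D-I\|=O(n/m),\qquad\|B\|_F=O(\sqrt n/m)\|E\|_F.$$
Hence $\|\nabla^2V_i\|\le\kappa$ on this set, provided that $C_1$ is large enough.

*Contraction.* Given $\mathcal X$ and $\mathcal A$, the matrices $(\Xi_1,\dots,\Xi_K)$ have density on $\mathcal K^K$ proportional to
$$\exp\Big(-\sum_{i=1}^K\Big[\tfrac12\|\Xi_i\|_F^2+V_i\big(\tfrac45\Xi_i-\tfrac35\Xi_{i-1}\big)\Big]\Big).\tag{8}$$
This is a Markov chain started at $\Xi_0$. Since $1-(7/5)^2\kappa\ge1/2$, the law of $(\Xi_i,\dots,\Xi_K)$ given $\Xi_{i-1}$ is $\frac12$-strongly log-concave. By Fact 5, so is the transition law $\mu_i(\cdot\mid\Xi_{i-1})$.

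For $A,A'\in\mathcal K$, the logarithm of the density ratio of $\mu_i(\cdot\mid A)$ to $\mu_i(\cdot\mid A')$ at $\Xi$ is
$$V_i\big(\tfrac45\Xi-\tfrac35A'\big)-V_i\big(\tfrac45\Xi-\tfrac35A\big)+\text{const}.$$
Its gradient has Frobenius norm at most $\frac{12}{25}\kappa\|A-A'\|_F$. Fact 5 then bounds the quadratic Wasserstein distance:
$$W_2\big(\mu_i(\cdot\mid A),\mu_i(\cdot\mid A')\big)\le\kappa\|A-A'\|_F.$$

On $\mathcal A$, couple the chain step by step with a chain that has the same transitions and starts at the zero matrix. Let $\Xi'$ be the final state of the second chain, and let $\bar\Xi=\Xi_K$. Off $\mathcal A$, set both matrices to zero. Then
$$\mathbb E\|\bar\Xi-\Xi'\|_F^2\le\kappa^{2K}\,\mathbb E\|\Xi_0\|_F^2\le\kappa^{2K}nq.$$

With $\Xi_0=0$, both (8) and $\mathcal K^K$ are invariant under multiplying all the $\Xi_i$ on the right by the same orthogonal matrix. Given $\mathcal X$, the law of $\Xi'$ is therefore a mixture of an invariant law and the point mass at zero, and so it is invariant. □

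## Appendix C: Standard Results Used

**Fact 1** (Vershynin 2018, Chapters 2 and 4). For $1\le\ell\le n$, an average of $n$ i.i.d. products of two $O(1)$-sub-Gaussian variables is within $C\sqrt{\ell/n}$ of its mean with probability at least $1-2e^{-\ell}$. With the same probability, the empirical second-moment matrix of $n$ i.i.d. $O(1)$-sub-Gaussian vectors in $\mathbb R^d$ is within $C(\sqrt{(d+\ell)/n}+(d+\ell)/n)$ of its mean in operator norm.

**Fact 2** (Vershynin 2018, Section 7.3). For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard normal matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$. Each of the two bounds fails with probability at most $e^{-t^2/2}$. By Jensen's inequality and Gaussian concentration, the upper bound persists if a fixed set of entries is replaced by zeros.

**Fact 3** (see Bubeck and Cesa-Bianchi 2012, proofs of Theorems 3.1 and 4.2). Let $\mu_j$ be the exponential weights on $\mathcal N$ with nonincreasing rates $\eta_j$ and nonnegative loss vectors $\widehat\ell_j$. For every $N$ and every expert $u$,
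$$\sum_{j\le N}\big(\langle\mu_j,\widehat\ell_j\rangle-\widehat\ell_j(u)\big)\le\frac{\log|\mathcal N|}{\eta_N}+\frac12\sum_{j\le N}\eta_j\langle\mu_j,\widehat\ell_j^{\,2}\rangle.$$

**Fact 4** (Eaton 1989, Chapter 7). If $m\ge n+q$, an $n\times q$ corner $A$ of a Haar orthogonal $m\times m$ matrix has density proportional to $\det(I-A^\top A)^{(m-n-q-1)/2}$ on $\{\|A\|<1\}$.

**Fact 5** (Prékopa's theorem; Bobkov and Ledoux 2000). Let $\mu$ be $\lambda$-strongly log-concave on a convex set. Then its marginals are $\lambda$-strongly log-concave. Moreover, the transport and logarithmic Sobolev inequalities give $W_2(\mu',\mu)\le\lambda^{-1}\|\nabla\log(d\mu'/d\mu)\|_{L^2(\mu')}$.

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* **32**(1).

Bastani, H., M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* **68**(1).

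Bobkov, S., M. Ledoux. 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* **10**.

Bubeck, S., N. Cesa-Bianchi. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* **5**(1).

Carranza, A., S. Krishnamurthy, S. Athey. 2023. Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. *AISTATS*.

Dicker, L. 2014. Variance estimation in high-dimensional linear models. *Biometrika* **101**(2).

Eaton, M. 1989. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Foster, D., A. Rakhlin, D. Simchi-Levi, Y. Xu. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Gao, F., T. Wang. 2022. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics* **50**(5).

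Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1).

Greenewald, K., A. Tewari, S. Murphy, P. Klasnja. 2017. Action centered contextual bandits. *NeurIPS*.

Hao, B., T. Lattimore, M. Wang. 2020. High-dimensional sparse linear bandits. *NeurIPS*.

He, J., J. Zhang, R. Zhang. 2022. A reduction from linear contextual bandits lower bounds to estimations lower bounds. *ICML*.

Kong, W., G. Valiant. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.

Krishnamurthy, A., Z. S. Wu, V. Syrgkanis. 2018. Semiparametric contextual bandits. *ICML*.

Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Liu, J., Y. Song. 2025. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

Lu, J. 2026. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

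Mao, X., Z. Tang, Y. Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N., E. Gassiat. 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**(4B).

Xu, K., H. Bastani. 2025. Multitask learning and bandits via robust statistics. *Management Science*.
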